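# SUCCESSIVE PROJECTIONS AND RECURRENCE OF THE CONSTRAINT GRAPH

Claude

*Autonomous unpublished manuscript*

When each constraint shares variables with only a few others, a sweep of the successive projection method of Dykstra and Han takes a bounded number of parallel steps. We determine when the number of sweeps needed for a given accuracy in each coordinate is also independent of the size of the problem. We consider constraint graphs of bounded degree and uniformly bounded convex constraints that satisfy Slater's condition with a fixed small radius. The errors, averaged over the sweeps, tend to zero uniformly if and only if the random walks on the graphs are uniformly recurrent. If they are not, no local method converges uniformly. The worst-case error of the $k$-th iterate has exact order $k^{-1/4}$ on chains and $(\log k)^{-1/2}$ on square grids. On a cubic grid with $m$ constraints it can stay above a constant for $m$ sweeps. In the recurrent case we also find the exact worst-case influence of distant data on the solution, and we show that an accelerated projection method attains the resulting limit on chains and square grids.

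*Key words:* Successive projection, parallel computation, sensitivity, random walk, effective conductance.

## 1. Introduction

We study the problem

$$\text{(P)}\qquad \min\ \tfrac12\|x-d\|^2\quad\text{s.t.}\quad x\in C:=C_1\cap\cdots\cap C_m,$$

where $C\ne\emptyset$ and each $C_i$ is a closed convex set in $R^n$ that restricts only the coordinates in a set $S_i$. Its solution is denoted by $\bar x$. The *constraint graph* $G$ has vertices $1,\dots,m$, and distinct vertices $i,j$ are adjacent when $S_i$ meets $S_j$. We assume that $m\ge2$, that $G$ is connected with degrees at most $\Delta$, and that every coordinate lies in some $S_i$.

The method of Dykstra [7, 3] and Han [10] solves (P) by sweeps of projections to the individual sets. Han observed that nonadjacent constraints can be treated at the same time [10, Section 5]. With a suitable numbering, a sweep then takes at most $\Delta+1$ parallel steps, however large the problem is. The whole computation has this property only if the number of sweeps does not grow with the problem. We ask when this is so for every coordinate of the solution.

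Han proved convergence when $C$ has an interior point, and we use the uniform version of that hypothesis. Let $|x|_i$ be the Euclidean norm of the restriction of $x$ to $S_i$, and fix $0<\rho\le1$.

**(R)** There is a point $z$ such that $|d-z|_i\le1$ and $\{x : |x-z|_i\le\rho\}\subset C_i$ for all $i$.

For some results we also need the constraints to be bounded.

**(B)** With the same $z$, $C_i\subset\{x : |x-z|_i\le1\}$ for all $i$.

No smoothness, polyhedrality or linear independence is assumed.

The answer depends on $G$ as an electrical network with unit resistances. Let $\mathrm{con}_R(o)$ be the effective conductance between a vertex $o$ and the vertices at distance at least $R$ from it. A class of graphs is *uniformly recurrent* if $\mathrm{con}_R(o)\to0$ as $R\to\infty$, uniformly over its graphs and their vertices. In other words, a random walk is uniformly unlikely to travel far before returning to its starting point. Our results are as follows; the lower bounds hold for $\rho\le1/(\Delta+4)$.

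1. Under (R) and (B), the squared errors in each coordinate, averaged over the sweeps, tend to zero uniformly on a class of graphs if and only if the class is uniformly recurrent. Otherwise no local method converges uniformly (Theorem 5.2).
2. The error of the $k$-th iterate in each coordinate is $O(k^{-1/4})$ for banded problems under (R), and $O((\log k)^{-1/2})$ on square grids under (R) and (B). Both orders are sharp. On cubic grids $m$ sweeps may not suffice for a fixed accuracy (Theorem 4.3 and Corollary 6.1).
3. On a uniformly recurrent class, under (R) and (B), the largest possible effect on $S_o$ of changing the data at distance $R$ or more has exact order $\mathrm{con}_R(o)^{1/2}$ (Theorems 4.5 and 5.1).
4. An accelerated projection method, given a bound for the multipliers, has the best possible order among local methods on chains and square grids (Theorem 6.2).

The earlier rates that we know concern the whole vector $x$. They are either linear or error-bound rates with constants that depend on the instance [6, 14], or $O(1/k)$ estimates of the dual gap and their accelerations [1, 5]; see also [16]. Even when all multipliers are bounded, an $O(1/k)$ gap estimate bounds the squared error only by a multiple of $m/k$. It says nothing about a given coordinate until $k$ exceeds $m$.

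Decay of influence is known under stronger hypotheses. Shin, Anitescu and Zavala [13] prove exponential decay for smooth programs under uniform linear independence and second-order conditions. Rebeschini and Tatikonda [12] express the sensitivity of smooth network flow problems through Green functions of random walks, and our examples are also built from network flows.

Our tools are adapted from partial differential equations. Gallay and Slijepčević [8] used local energy balances to show that extended gradient systems relax in dimensions one and two. The proof of Theorem 4.5 is a Caccioppoli argument of the kind used in [2], and the shrinking weights in Theorem 4.3 come from the integral maximum principle for the heat equation [9]. Two further steps are needed here: a bound for the normal vectors that is independent of $m$, and an estimate of the last iterate that remains sharp in the critical dimension two.

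Section 2 recalls the method, and Section 3 localizes its dual function. Upper bounds are proved in Section 4, lower bounds and the criterion in Section 5. Section 6 contains applications.

We put $N=\Delta+1$. The letter $K$ denotes positive constants that depend only on $\Delta$ and may change from line to line. We write $i\sim j$ for adjacency, $\mathrm{dist}$ for distance in $G$, $P_i$ for the projector to $C_i$, and $\sigma_i$ for the support function of $C_i$. A sum without limits runs over $i=1,\dots,m$.

## 2. The method

Start with $x^0=d$ and $y_1^0=\dots=y_m^0=0$. In sweep $k\ge1$ put $x_0^k=x^{k-1}$, compute

$$x_i^k=P_i(x_{i-1}^k+y_i^{k-1}),\qquad y_i^k=x_{i-1}^k+y_i^{k-1}-x_i^k\qquad(i=1,\dots,m),$$

and put $x^k=x_m^k$. The numbering of the constraints is arbitrary. Numbering them by the classes of a proper coloring of $G$ gives Han's parallel implementation.

The vector $y_i^k$ is an outer normal to $C_i$ at $x_i^k$, so it vanishes outside $S_i$. At every moment the current point is $d$ minus the sum of the current normal vectors. We write

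$$w_i^k:=y_i^k-y_i^{k-1}=x_{i-1}^k-x_i^k .$$

By *multipliers* we mean outer normals $\bar y_i$ to $C_i$ at $\bar x$ such that $\bar x=d-\sum\bar y_i$.

**Lemma 2.1.** *If $\|y_i^k\|\le M$ for all $i,k$, then there are multipliers with $\|\bar y_i\|\le M$, and $|x_j^k-\bar x|_i\le2MN$ for all $i,j,k$.*

**Proof.** Every accumulation point of $(y_1^k,\dots,y_m^k)$ is a system of multipliers [10, Proposition 4.4 and Lemma 3.2]. Thus $x_j^k-\bar x$ is a sum of vectors of norm at most $2M$, and at most $N$ of them are nonzero on $S_i$. □

## 3. Local dual functions

Let $L$ be the Laplacian of $G$. For $\psi\in R^m$ let $\mathcal E(\psi)=\langle\psi,L\psi\rangle$, the sum of $(\psi_i-\psi_j)^2$ over the edges. For $k,R\ge1$ define

$$\mathrm{cap}_k(o)=\min\{\mathcal E(\psi)+\|\psi\|^2/k : \psi_o=1\},$$

$$\mathrm{con}_R(o)=\min\{\mathcal E(\psi) : \psi_o=1,\ \psi_i=0\text{ if }\mathrm{dist}(i,o)\ge R\}.$$

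Then $1/k\le\mathrm{cap}_k(o)\le N$, $\mathrm{cap}_{2k}(o)\ge\frac12\mathrm{cap}_k(o)$ and $\mathrm{con}_R(o)\le N$. The minimizer $\psi^{o,k}$ in the first problem satisfies $(L+1/k)\psi^{o,k}=\mathrm{cap}_k(o)e_o$. Therefore

$$\frac1{\mathrm{cap}_k(o)}=\int_0^\infty e^{-t/k}\,(e^{-tL})_{oo}\,dt. \tag{3.1}$$

This is the expected time that the continuous-time random walk from $o$ spends at $o$ before an exponential time of mean $k$. The following facts are elementary potential theory; see [11] for background.

**Lemma 3.1.**

(a) *If $1\le\tau\le k$, then $0\le\psi^{o,\tau}\le\psi^{o,k}\le1$.*

(b) *If $j\sim i$, then $\psi_j^{o,k}\ge(1-\mathrm{cap}_k(i))\,\psi_i^{o,k}$.*

(c) *We have $\mathrm{cap}_k(o)\le\mathrm{con}_R(o)+N^R/k$ and $\mathrm{con}_R(o)\le2N\,\mathrm{cap}_{R^2}(o)$. Hence a class is uniformly recurrent if and only if $\mathrm{cap}_k(o)\to0$ uniformly.*

**Proof.** If $f\ge0$ at one vertex and $(L+1/\tau)f\ge0$ at all the others, then $f\ge0$, as one sees at a negative minimum. Apply this to $\psi^{o,\tau}$, $1-\psi^{o,\tau}$ and $\psi^{o,k}-\psi^{o,\tau}$ to obtain (a).

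The same principle gives $\psi^{o,k}\ge\psi_i^{o,k}\psi^{i,k}$. Since $\mathrm{cap}_k(i)=1/k+\sum_{j\sim i}(1-\psi_j^{i,k})$, we have $\psi_j^{i,k}\ge1-\mathrm{cap}_k(i)$. This proves (b).

For the first inequality in (c), use the minimizer for $\mathrm{con}_R(o)$, whose values lie in $[0,1]$. For the second, use $\psi_i^{o,R^2}\max\{0,1-\mathrm{dist}(i,o)/R\}$. □

A *weight* is a vector $\psi\ge0$ in $R^m$. It defines two diagonal $n\times n$ matrices, with entries

$$\Psi_a=\max\{\psi_i : a\in S_i\},\qquad \Gamma_a=\Psi_a-\min\{\psi_i : a\in S_i\}.$$

On $S_i$ we have $0\le\Psi^2-\psi_i^2\le2\Psi\Gamma$. The constraints that contain a given coordinate are pairwise adjacent. Hence, for every $u\in R^n$,

$$\psi_i|u|_i\le|\Psi u|_i,\qquad \|\Psi u\|^2\le\sum\psi_i^2|u|_i^2,\qquad \sum|u|_i^2\le N\|u\|^2. \tag{3.2}$$

The largest entry $\gamma_i$ of $\Gamma$ on $S_i$ satisfies $\gamma_i^2\le2\sum_{j\sim i}(\psi_i-\psi_j)^2$, so

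$$\sum\gamma_i^2\le4\,\mathcal E(\psi). \tag{3.3}$$

During a sweep, the coordinates in $S_i$ are changed only by $i$ and its neighbors. Thus, for any diagonal matrix $\Lambda$ and any indices $j(i),l(i)\in\{0,\dots,m\}$,

$$\sum\big|\Lambda(x^k_{j(i)}-x^k_{l(i)})\big|_i^2\le N^2\sum\|\Lambda w_i^k\|^2. \tag{3.4}$$

For vectors $v_i$ that vanish outside $S_i$, put

$$J(v,u)=\sum\langle v_i,(\psi_i^2-\Psi^2)u\rangle .$$

Then $|J(v,u)|$ is at most $2\sum\|\Psi v_i\|\,|\Gamma u|_i$, and also at most $2\sum\|\Gamma v_i\|\,|\Psi u|_i$. The second bound, with (3.2) and (3.3), gives

$$|J(v,u)|\le8M\sqrt{N\mathcal E(\psi)}\,\|\Psi u\|\qquad\text{if all }\|v_i\|\le2M. \tag{3.5}$$

Now fix a reference point $p\in C$, which will be either $z$ or $\bar x$. Put $u_i^k=x_i^k-p$, $u^k=x^k-p$ and

$$D_i^k=\sigma_i(y_i^k)-\langle y_i^k,p\rangle\ge0 .$$

Thus $D_i^0=0$, and $D_i^k=\langle y_i^k,u_i^k\rangle$ for $k\ge1$. Define

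$$h_k(\psi)=\tfrac12\|\Psi u^k\|^2+\sum\psi_i^2D_i^k,\qquad W_k(\psi)=\sum\|\Psi w_i^k\|^2 .$$

When $\psi\equiv1$, $h_k$ is Han's dual objective up to a constant. The next lemma localizes his descent inequality [10, Lemma 4.2].

**Lemma 3.2.** *For every weight and every $k\ge1$,*

$$h_k(\psi)-h_{k-1}(\psi)\le-\tfrac14W_k(\psi)+4\sum|\Gamma u_i^k|_i^2 .$$

**Proof.** Since $x_i^k\in C_i$, we have $D_i^{k-1}\ge\langle y_i^{k-1},u_i^k\rangle$. Hence $D_i^k-D_i^{k-1}\le\langle w_i^k,u_i^k\rangle$. Also $u_{i-1}^k=u_i^k+w_i^k$. The $i$-th projection therefore changes the weighted function by at most

$$\langle w_i^k,(\psi_i^2-\Psi^2)u_i^k\rangle-\tfrac12\|\Psi w_i^k\|^2\le2\|\Psi w_i^k\|\,|\Gamma u_i^k|_i-\tfrac12\|\Psi w_i^k\|^2 .$$

This is at most $-\frac14\|\Psi w_i^k\|^2+4|\Gamma u_i^k|_i^2$. Sum over $i$. □

**Lemma 3.3.** *Let $q_i$ be outer normals to $C_i$ at $p$, possibly zero. Put $v_i=y_i^k-q_i$ and $b=d-p-\sum q_i$. For $k\ge1$,*

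$$h_k(\psi)\le\tfrac12\|\Psi b\|^2+N\Big(\sum\psi_i^2\|v_i\|^2\Big)^{1/2}W_k(\psi)^{1/2}+J(v,u^k).$$

**Proof.** Since $\langle q_i,u_i^k\rangle\le0$, we have $D_i^k\le\langle v_i,u_i^k\rangle$. Moreover $u^k=b-\sum v_i$. Hence

$$\|\Psi u^k\|^2+\sum\psi_i^2D_i^k\le\langle\Psi b,\Psi u^k\rangle+\sum\psi_i^2\langle v_i,x_i^k-x^k\rangle+J(v,u^k).$$

The first term on the right is at most $\frac12\|\Psi b\|^2+\frac12\|\Psi u^k\|^2$. For the second, use the Cauchy–Schwarz inequality, (3.2) and (3.4). □

## 4. Convergence analysis

The bound for the normal vectors in [10, Lemma 4.6] comes from $\|d-z\|^2$ and grows with the problem. We first replace it by a local bound.

**Theorem 4.1.** *There is a constant $K_0$, depending only on $\Delta$, with the following property. Assume* (R). *Let $\tau\ge1$, and let $\mathrm{cap}_\tau(o)\le\varepsilon$ for all $o$. Suppose that either*

(i) (B) *holds and $K_0\varepsilon\le\rho^2$, or*

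(ii) *$K_0\tau\varepsilon^3\le\rho^2$.*

*Then $\|y_i^k\|\le\tau\varepsilon/\rho$ for all $i$ and $k$.*

**Proof.** Since $\tau\varepsilon\ge1$ and $\rho\le1$, a large $K_0$ ensures $\varepsilon\le1/(8N)$ in both cases. Take $p=z$. Every weight $\psi=\psi^{o,\tau}$ satisfies $\|\psi\|^2\le\tau\varepsilon$ and $\mathcal E(\psi)\le\varepsilon$. By Lemma 3.1(b) it also satisfies $\Gamma\le\varepsilon\Psi$. From (3.2) and (3.4),

$$\sum|\Gamma u_i^k|_i^2\le2\varepsilon^2\big(2Nh_k(\psi)+N^2W_k(\psi)\big),$$

so Lemma 3.2 gives

$$h_k(\psi)-h_{k-1}(\psi)\le-\tfrac18W_k(\psi)+16N\varepsilon^2h_k(\psi). \tag{4.1}$$

By (R), $\rho\|y_i^k\|\le D_i^k\le h_k(\psi^{i,\tau})$. It is therefore enough to prove that $h_k(\psi^{o,\tau})\le\tau\varepsilon$ for all $o$ and $k$. For $k=0$ this follows from

$$\|\Psi(d-z)\|^2\le\|\psi\|^2\le\tau\varepsilon .$$

Suppose that it first fails at sweep $k$. Choose $o$ to maximize $H:=h_k(\psi^{o,\tau})$, and write $\psi=\psi^{o,\tau}$ and $W=W_k(\psi)$. Then $h_{k-1}(\psi)\le\tau\varepsilon<H$, and

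$$\max_i\|y_i^k\|\le H/\rho,\qquad \sum\psi_i^2\|y_i^k\|\le H/\rho .$$

On $S_i$ we have $\Psi\le2\psi_i$, so $\Psi^2-\psi_i^2\le8\varepsilon\psi_i^2$. Lemma 3.3 with $q_i=0$ now yields

$$H\le\tfrac12\tau\varepsilon+\theta H,\qquad \theta:=\big(NW^{1/2}+8\varepsilon\max_i|u^k|_i\big)/\rho .$$

In case (i), $|u_i^k|_i\le1$. Since $h_k(\psi)>h_{k-1}(\psi)$, Lemma 3.2 and (3.3) give $W\le64\varepsilon$. Each coordinate of $x^k$ has the value given to it by the last constraint containing it, so $|u^k|_i^2\le N$. Hence $\theta\le K\varepsilon^{1/2}/\rho$.

In case (ii), (4.1) gives $H\le2\tau\varepsilon$ and $W\le128N\varepsilon^2H$. Also $|u^k|_i^2\le2h_k(\psi^{i,\tau})\le2H$. Hence $\theta\le K(\tau\varepsilon^3)^{1/2}/\rho$.

For large $K_0$ we get $\theta\le\frac12$ in both cases. Then $H\le\tau\varepsilon$, a contradiction. □

We say that $G$ has *growth at most $Ar^\nu$* if every ball of radius $r\ge1$ has at most $Ar^\nu$ vertices. With quadratic growth, the multipliers themselves can be bounded without (B).

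**Proposition 4.2.** *If* (R) *holds and $G$ has growth at most $Ar^2$, then there are multipliers whose norms are bounded in terms of $A$ and $\rho$.*

**Proof.** Multipliers exist because $z$ is interior to $C$ [10, Theorem 3.3]. Translate so that $z=0$. Fix $o$, let $\psi$ be the indicator of the ball of integer radius $r$ about $o$, and put

$$H(r)=\tfrac12\|\Psi\bar x\|^2+\sum\psi_i^2\sigma_i(\bar y_i).$$

The computation in Lemma 3.3, with $\bar x$ in place of all the iterates, gives

$$H(r)\le\tfrac12Ar^2+\sum_{\mathrm{dist}(i,o)=r+1}\|\bar y_i\|\,|\bar x|_i .$$

Let $T=H(r+1)-H(r-1)$. The sets $S_i$ in the last sum meet no $S_j$ with $\mathrm{dist}(j,o)\le r-1$, so $|\bar x|_i^2\le2T$. The norms $\|\bar y_i\|$ in that sum add up to at most $T/\rho$. Thus

$$H(r-1)\le\tfrac12Ar^2+\sqrt2\,T^{3/2}/\rho .$$

Put $\eta=(\rho/64)^2$. Since $H$ is bounded, $H(r)\le\eta r^3$ for all large $r$. If this inequality holds at $r+1$ and fails at $r-1$, then $T\le8\eta r^2$, and so $\eta(r-1)^3\le\frac12Ar^2+\frac12\eta r^3$. This is impossible for $r\ge r_0(A,\rho)$. Downward induction gives $\rho\|\bar y_o\|\le H(r_0)\le\eta r_0^3$. □

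We now estimate the last iterate. The quantity

$$V_o(s)=\sum\exp\Big(-\frac{\mathrm{dist}(i,o)}{8N\sqrt s}\Big)$$

is a smoothed count of the constraints within distance about $\sqrt s$ of $o$.

**Theorem 4.3.** *If $\|y_i^t\|\le M$ for all $i,t$, then for every $o$ and every $k\ge1$,*

$$|x^k-\bar x|_o^2\le KM^2\Big(\sum_{s=1}^k\frac1{V_o(s)}\Big)^{-1}.$$

**Proof.** Take $p=\bar x$ and $q_i=\bar y_i$ from Lemma 2.1. In Lemma 3.3 we then have $b=0$ and $\|v_i\|\le2M$. We use weights that shrink toward $o$ as the sweeps proceed. For $s\ge1$ let

$$\psi_i(s)=\operatorname{sech}\frac{1+\mathrm{dist}(i,o)}{16N\sqrt s}.$$

These weights increase with $s$, and $\|\psi(s)\|^2\le4V_o(s)$.

Consider a coordinate $a$. The numerators $1+\mathrm{dist}(i,o)$ of the constraints containing $a$ have a least value $r\ge1$, and none exceeds $r+1$. Put $\xi=r/(16N\sqrt s)$, so that $\Psi_a(s)=\operatorname{sech}\xi$. The mean value theorem and $\tanh2\xi\le2\tanh\xi$ give

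$$\Gamma_a(s)\le\frac{\Psi_a(s)\tanh\xi}{8N\sqrt s}. \tag{4.2}$$

With $\eta=\sqrt{s/(s+1)}$, the concavity of $\tanh$ gives

$$\log\frac{\Psi_a(s+1)}{\Psi_a(s)}=\int_{\eta\xi}^{\xi}\tanh\zeta\,d\zeta\ge\eta(1-\eta)\tanh^2\xi\ge\frac{\tanh^2\xi}{5s}.$$

Combining the two estimates, we obtain

$$\Psi(s+1)^2-\Psi(s)^2\ge24N^2\,\Gamma(s)^2. \tag{4.3}$$

Put $F_t=h_t(\psi(k+1-t))$ for $0\le t\le k$. Fix $t\ge1$, let $s=k+1-t$, and use the weight $\psi=\psi(s)$. Write $W=W_t(\psi)$ and $Z=\|\Gamma u^{t-1}\|^2$. By (4.2), $\Gamma\le\Psi/(8N)$. Hence (3.2) and (3.4) give

$$\sum|\Gamma u_i^t|_i^2\le2NZ+\tfrac1{32}W,\qquad \sum|\Gamma u^t|_i^2\le2NZ+\tfrac1{32}W. \tag{4.4}$$

By (4.3), $F_{t-1}\ge h_{t-1}(\psi)+12N^2Z$. Lemma 3.2 and (4.4) therefore imply

$$F_{t-1}-F_t\ge\tfrac18W+(12N^2-8N)Z\ge\tfrac18(W+Z). \tag{4.5}$$

On the other hand, $\Psi\le2\psi_i$ on $S_i$, so

$$|J(v,u^t)|\le2\sum\|\Psi v_i\|\,|\Gamma u^t|_i\le8M\sum\psi_i|\Gamma u^t|_i .$$

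Lemma 3.3 and (4.4) now give

$$F_t\le KM\|\psi\|\,(W+Z)^{1/2}. \tag{4.6}$$

Finally, $D_i^t\le\langle v_i,u_i^t\rangle$ and Lemma 2.1 give $F_t\le KM^2\|\psi\|^2$.

With $\beta_t=KM^2V_o(k+1-t)$, we have shown that

$$F_{t-1}\ge F_t+F_t^2/\beta_t,\qquad F_t\le\beta_t .$$

We may assume $F_k>0$. Then

$$\frac1{F_t}-\frac1{F_{t-1}}\ge\frac1{\beta_t+F_t}\ge\frac1{2\beta_t}.$$

Sum over $t=1,\dots,k$. Since $\psi_o(1)\ge\frac12$, we have $|u^k|_o^2\le8F_k$, and the theorem follows. □

A graph can be recurrent although its balls grow faster than quadratically. The next estimate uses no information about growth, at the price of averaging.

**Theorem 4.4.** *If $\|y_i^t\|\le M$ for all $i,t$, then for $1\le\tau\le k$,*

$$\frac1k\sum_{t=1}^k|x^t-\bar x|_o^2\le KM^2\big(\mathrm{cap}_\tau(o)+\tau\,\mathrm{cap}_k(o)\big).$$

**Proof.** Take $p=\bar x$, $q_i=\bar y_i$, $\psi=\psi^{o,k}$ and $\chi=\psi^{o,\tau}$. By Lemma 2.1 and (3.3), the last term in Lemma 3.2 is at most $KM^2\mathcal E(\psi)$. Also $h_0(\psi)\le KM^2\|\psi\|^2$. Since $\chi\le\psi$, summation gives

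$$\frac1k\sum_{t=1}^kW_t(\chi)\le\frac1k\sum_{t=1}^kW_t(\psi)\le KM^2\mathrm{cap}_k(o).$$

Now use the weight $\chi$. By (3.5), the term $J$ in Lemma 3.3 is at most $\frac12h_t(\chi)+KM^2\mathcal E(\chi)$. Since $\|\chi\|^2\le\tau\,\mathrm{cap}_\tau(o)$, it follows that

$$h_t(\chi)\le KM\|\chi\|W_t(\chi)^{1/2}+KM^2\mathcal E(\chi)\le KM^2\mathrm{cap}_\tau(o)+\tau W_t(\chi).$$

Average over $t$ and use $|u^t|_o^2\le2h_t(\chi)$. □

The last result of this section concerns the solution itself. Two problems with the same sets $S_i$ *agree within distance $R$ of $o$* if, whenever $\mathrm{dist}(i,o)<R$, they have the same $C_i$ and the same restriction of $d$ to $S_i$.

**Theorem 4.5.** *Suppose that two problems agree within distance $R$ of $o$, and that both have multipliers of norm at most $M$. Then their solutions satisfy*

$$|\bar x-\bar x'|_o\le8M\sqrt{N\,\mathrm{con}_R(o)}.$$

**Proof.** Let $\psi$ be the minimizer for $\mathrm{con}_R(o)$. Put $u=\bar x-\bar x'$ and $v_i=\bar y_i-\bar y_i'$. Where $\Psi\ne0$ we have $u=-\sum v_i$. Where $\psi_i\neq0$ we have $\langle v_i,u\rangle\ge0$, by the monotonicity of the normal cone. Hence $\|\Psi u\|^2\le J(v,u)$, and (3.5) completes the proof. □

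## 5. Lower bounds and the criterion

One construction gives lower bounds on every graph.

**Theorem 5.1.** *Let $G$, the numbering of its vertices and a vertex $o$ be given. Let $\rho\le1/(\Delta+4)$.*

(a) *For each $k\ge1$ there is a problem with constraint graph $G$ that satisfies* (R) *and* (B), *has $\|y_i^t\|\le1$ for all $i,t$, and has*

$$|x^t-\bar x|_o^2\ge\mathrm{cap}_k(o)/K\qquad(1\le t\le k).$$

(b) *For each $R\ge1$ there are two problems with constraint graph $G$ that satisfy* (R) *and* (B), *have multipliers of norm at most $1$, agree within distance $R$ of $o$, and have*

$$|\bar x-\bar x'|_o^2\ge\mathrm{con}_R(o)/K.$$

*In both parts the bound is attained in a single coordinate.*

**Proof.** Take one coordinate for each edge, one for each vertex $i$ with unit vector $f_i$, and one more with unit vector $f_0$. The set $S_i$ consists of the edges at $i$ and the coordinate of $f_i$; the set $S_o$ also contains the coordinate of $f_0$. The constraint graph is then $G$.

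Orient the edges and fix $\lambda\in[0,1]$. Let $a_i$ be the signed incidence vector of $i$, with $\lambda f_0$ added when $i=o$. Then $\sum a_i=\lambda f_0$, and the Gram matrix of the $a_i$ is $L+\lambda^2e_oe_o^T$. Put $\omega=\sqrt{\Delta+4}$ and

$$z=\sum f_i,\qquad d=\sum(a_i-f_i),$$

$$C_i=\{x : \langle a_i-f_i,x\rangle\le0,\ \ \langle f_i,x\rangle\ge0,\ \ |x-z|_i\le\omega\}.$$

We have $|d-z|_i\le\sqrt5\le\omega$, and $C_i$ contains every $x$ with $|x-z|_i\le1/\omega$. After all data are divided by $\omega$, (R) and (B) hold. We work before this scaling.

Suppose that $x\in C_i$ and $\langle a_i,x\rangle=\langle f_i,x\rangle=0$. Then, for $0\le\mu_i\le1$, the vector

$$\mu_ia_i-f_i=\mu_i(a_i-f_i)+(1-\mu_i)(-f_i)$$

is normal to $C_i$ at $x$, and its norm is at most $\omega$. In particular $\bar x=0$, with all $\mu_i=1$.

(a) We claim that $y_i^t=\mu_i^ta_i-f_i$ for $t\ge1$, where $\mu^0=0$ and

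$$\deg(i)\,\mu_i^t-\sum_{j\sim i,\ j<i}\mu_j^t-\sum_{j\sim i,\ j>i}\mu_j^{t-1}=\begin{cases}\lambda^2(1-\mu_o^t),&i=o,\\0,&i\ne o.\end{cases} \tag{5.1}$$

By induction, the numbers defined by (5.1) lie in $[0,1]$ and are nondecreasing in $t$. The point $x_i^t$ that corresponds to the claimed normal vectors is orthogonal to $f_i$. By (5.1) it is also orthogonal to $a_i$. Its coordinates in $S_i$ lie in $[-1,1]$, so $|x_i^t-z|_i^2\le\Delta+2$ and $x_i^t\in C_i$. The preceding paragraph shows that it is the required projection. This proves the claim, and gives

$$\langle f_0,x^t\rangle=\lambda(1-\mu_o^t).$$

Put $T=2k$ and $U=\mu^1+\dots+\mu^T$. Sum (5.1) over $t\le T$, multiply by $U_i$, and sum over $i$. Since $\mu^T\ge U/T$, we get

$$\mathcal E(U)+\frac1T\sum_{\text{edges }ij}U_iU_j\le\lambda^2TU_o .$$

The sum over the edges is at least $\frac12\|U\|^2-\frac12\mathcal E(U)$. The left side is therefore at least $\frac12\mathrm{cap}_T(o)U_o^2$. Hence

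$$\mu_o^k\le U_o/k\le4\lambda^2/\mathrm{cap}_{2k}(o)\le8\lambda^2/\mathrm{cap}_k(o).$$

Choose $\lambda^2=\mathrm{cap}_k(o)/(16N)$. Then $\langle f_0,x^t\rangle\ge\lambda/2$ for all $t\le k$.

(b) Choose $\lambda^2=\mathrm{con}_R(o)/N$. Form the second problem by deleting the inequality $\langle a_i-f_i,x\rangle\le0$ whenever $\mathrm{dist}(i,o)\ge R$. Let $\chi$ be the minimizer for $\mathrm{con}_R(o)$, and put

$$\mu=\chi/(N+1),\qquad \bar x'=\sum(1-\mu_i)a_i .$$

At distance less than $R$ from $o$ we have $L\chi=\mathrm{con}_R(o)e_o$, and hence $\langle a_i,\bar x'\rangle=0$. At the other vertices $\mu_i=0$. Thus $\bar x'$ solves the second problem, with multipliers $\mu_ia_i-f_i$, and $\langle f_0,\bar x'\rangle\ge\lambda/2$. □

**Theorem 5.2.** *Let $\mathcal G$ be a class of connected graphs with at least two vertices and degrees at most $\Delta$. Let $0<\rho\le1/(\Delta+4)$. Consider all problems that satisfy* (R) *and* (B) *and have their constraint graph in $\mathcal G$. The following are equivalent.*

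(a) *$\mathcal G$ is uniformly recurrent.*

(b) *$k^{-1}\sum_{t=1}^k|x^t-\bar x|_o^2\to0$ as $k\to\infty$, uniformly over the problems and the vertices $o$.*

(c) *$|\bar x-\bar x'|_o\to0$ as $R\to\infty$, uniformly over the vertices $o$ and the pairs of problems that agree within distance $R$ of $o$.*

*The implications from* (a) *hold for every $\rho\in(0,1]$.*

**Proof.** Assume (a). By Lemma 3.1(c), a single $\tau$ satisfies condition (i) of Theorem 4.1 for all graphs in $\mathcal G$. The normal vectors and the multipliers of Lemma 2.1 then have a common bound $M$. Theorem 4.5 gives (c). Theorem 4.4 gives (b) when we let first $k$ and then $\tau$ tend to infinity.

Conversely, (b) implies (a) by Theorem 5.1(a) and Lemma 3.1(c), and (c) implies (a) by Theorem 5.1(b). □

Call a method *local of radius $R$* if its output on each $S_o$ is the same for any two problems that agree within distance $R$ of $o$. A method that exchanges messages between adjacent constraints $k$ times is local of radius $k+1$, whatever it computes or sends. By Theorem 5.1(b), a local method of radius $R$ has squared error at least $\mathrm{con}_R(o)/K$ on some problem. So when $\mathcal G$ is not uniformly recurrent, no sequence of local methods converges uniformly.

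## 6. Applications

(1) *Banded problems and grids*

**Corollary 6.1.** *In* (a) *and* (b) *below, $K'$ depends only on $\Delta$, $A$ and $\rho$.*

(a) *If* (R) *holds and $G$ has growth at most $Ar$, then $\|x^k-\bar x\|_\infty\le K'k^{-1/4}$.*

(b) *If* (R) *and* (B) *hold and $G$ has growth at most $Ar^2$, then $\|x^k-\bar x\|_\infty\le K'(\log(k+1))^{-1/2}$.*

(c) *Let $G$ be the grid $\{1,\dots,\ell\}^\nu$ with $m=\ell^\nu$, let $\rho\le1/(2\nu+4)$, and let $1\le k\le m$. There is a problem on $G$, satisfying* (R) *and* (B), *for which $\|x^k-\bar x\|_\infty$ is at least a positive absolute constant times*

$$k^{-1/4}\quad(\nu=1),\qquad (\log(k+1))^{-1/2}\quad(\nu=2),\qquad 1\quad(\nu=3).$$

**Proof.** Theorem 4.3, applied to the problem of Theorem 5.1(a), shows that on every graph

$$\mathrm{cap}_k(o)\le K\Big(\sum_{s=1}^k1/V_o(s)\Big)^{-1}.$$

Growth at most $Ar^\nu$ gives $V_o(s)\le KAs^{\nu/2}$. Thus $\mathrm{cap}_k(o)$ is $O(k^{-1/2})$ in case (a) and $O(1/\log(k+1))$ in case (b). Condition (ii) of Theorem 4.1 in case (a), or condition (i) in case (b), therefore holds for a $\tau$ that depends only on $\Delta,A,\rho$. Theorem 4.3 now gives (a) and (b).

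The Laplacian of a path with $\ell$ vertices has eigenvalues $4\sin^2(\pi j/2\ell)\ge4j^2/\ell^2$ for $0\le j<\ell$. Its unit eigenvectors have squared entries at most $2/\ell$. On the grid this gives

$$(e^{-tL})_{oo}\le\min\{1,\ 2/\ell+t^{-1/2}\}^\nu .$$

By (3.1), for $k\le m$ the number $1/\mathrm{cap}_k(o)$ is at most a constant times $k^{1/2}$, $\log(k+1)$ or $1$, for $\nu=1,2,3$ respectively. Theorem 5.1(a) gives (c). □

Part (a) covers Han's example, in which the constraints involve three consecutive variables. The order is sharp for that pattern as well. In Theorem 5.1 take a path with $o$ at one end, and list the coordinates in their order along the path, adding a dummy coordinate at the end. The constraints then occupy every second triple, and the other triples may carry vacuous constraints. After division by $3$, (R) holds with $\rho=1/6$.

For homogeneous patterns the averaging in Theorem 5.2 can be omitted. Let $\mathcal G$ consist of the finite connected subgraphs of one infinite, connected, locally finite, vertex-transitive graph. If that graph is recurrent, it has at most quadratic growth [15, Section 5], so Corollary 6.1(b) applies. If it is transient, the conductances $\mathrm{con}_R(o)$ of its balls stay away from zero, so Theorem 5.1 applies. Hence, under the hypotheses of Theorem 5.2, *the iterates themselves converge uniformly in the maximum norm if and only if the graph is recurrent.*

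We do not know whether the averaging can be omitted for every uniformly recurrent class, or whether (B) is needed in Corollary 6.1(b). The constant that our proof gives in that part is exponential in $\rho^{-2}$. The worst-case problem in part (c) depends on $k$.

(2) *An optimal parallel method*

On a long path $\mathrm{con}_R(o)$ has order $1/R$. This leaves room for a local method with error $k^{-1/2}$ instead of $k^{-1/4}$. Such a method is the accelerated primal–dual scheme of Chambolle and Pock [4], applied to an exact penalty form of (P). Only its coordinatewise analysis is new here.

Suppose that (P) has multipliers of norm at most a known $M>0$; Theorem 4.1 and Proposition 4.2 supply such bounds. Let $\Pi$ be the projector to the ball of radius $M$ about the origin. Start with $x^0=x^{-1}=d$ and $y_i^0=0$. For $k\ge1$ put $s_k=k/(4N)$ and compute, for all $i$ simultaneously,

$$\tilde x^k=x^{k-1}+\frac{k-1}{k}(x^{k-1}-x^{k-2}),\qquad \zeta_i=\tilde x^k+y_i^{k-1}/s_k,$$

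$$y_i^k=\Pi\big(s_k(\zeta_i-P_i(\zeta_i))\big),\qquad x^k=\frac{kx^{k-1}+4\big(d-\sum y_i^k\big)}{k+4}.$$

Each iteration uses one projection per set and one exchange between neighbors.

**Theorem 6.2.** *On every constraint graph, if* (P) *has multipliers of norm at most $M$, these iterates satisfy*

$$|x^k-\bar x|_o^2\le KM^2\,\mathrm{cap}_{k^2}(o).$$

**Proof.** Put $u^k=x^k-\bar x$, $v_i^k=y_i^k-\bar y_i$, $w_i^k=y_i^k-y_i^{k-1}$ and $g^k=k(x^k-x^{k-1})$.

The vector $y_i^k$ is normal to $C_i$ at $P_i(\zeta_i)$. Moreover

$$\tilde x^k-w_i^k/s_k=P_i(\zeta_i)+\theta y_i^k,$$

where $\theta\ge0$, and $\theta>0$ only if $\|y_i^k\|=M$. By the monotonicity of the normal cone and $\|\bar y_i\|\le M$, it follows that $\langle v_i^k,\tilde x^k-w_i^k/s_k-\bar x\rangle\ge0$. Multiplying by $k$, we obtain

$$2N\big(\|v_i^k\|^2-\|v_i^{k-1}\|^2+\|w_i^k\|^2\big)\le k\langle v_i^k,u^k\rangle-\langle v_i^k,g^k\rangle+\langle v_i^{k-1},g^{k-1}\rangle+\langle w_i^k,g^{k-1}\rangle. \tag{6.1}$$

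Let $\psi$ be any weight. The update of $x^k$ reads $\frac14g^k+u^k+\sum v_i^k=0$. Its inner product with $k\Psi^2u^k$ gives

$$\tfrac18k^2\big(\|\Psi u^k\|^2-\|\Psi u^{k-1}\|^2\big)+\tfrac18\|\Psi g^k\|^2+k\|\Psi u^k\|^2=-k\sum\langle v_i^k,\Psi^2u^k\rangle. \tag{6.2}$$

For any $g$ and any vectors $w_i$ that vanish outside $S_i$, (3.2) implies

$$\Big|\sum\psi_i^2\langle w_i,g\rangle\Big|\le2N\sum\psi_i^2\|w_i\|^2+\tfrac18\|\Psi g\|^2. \tag{6.3}$$

Define

$$\Phi_k=2N\sum\psi_i^2\|v_i^k\|^2+\sum\psi_i^2\langle v_i^k,g^k\rangle+\tfrac18\|\Psi g^k\|^2+\tfrac18(k+1)^2\|\Psi u^k\|^2 .$$

By (6.3), $\Phi_k\ge\frac18(k+1)^2\|\Psi u^k\|^2$. Multiply (6.1) by $\psi_i^2$, sum over $i$, add (6.2), and apply (6.3) to the last term of (6.1). Since $k^2+4k\ge(k+1)^2$, the result and (3.5) give

$$\Phi_k-\Phi_{k-1}\le k\big(J(v^k,u^k)-\tfrac12\|\Psi u^k\|^2\big)\le32NM^2k\,\mathcal E(\psi).$$

Also $\Phi_0\le KM^2\|\psi\|^2$. Hence $\|\Psi u^k\|^2\le KM^2(\mathcal E(\psi)+\|\psi\|^2/k^2)$. Take $\psi=\psi^{o,k^2}$. □

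By Proposition 4.2, condition (R) alone now gives coordinatewise errors $O(k^{-1/2})$ under linear growth and $O((\log(k+1))^{-1/2})$ under quadratic growth. At the center of a large path or square grid, $\mathrm{con}_{k+1}(o)$ has order $1/k$ or $1/\log(k+1)$ respectively [11, Chapter 2]. By Theorem 5.1(b), no local method of radius $k+1$ has a better order when $\rho\le1/(\Delta+4)$. Corollary 6.1(b) shows that on square grids, under (R) and (B), the unaccelerated method already has this optimal order.

(3) *Sums of Lipschitz functions*

Consider the minimization of $\frac12\|x-d\|^2+\sum\varphi_i(x)$, where $\varphi_i$ is convex, $M$-Lipschitz and depends only on the coordinates in $S_i$. Total variation denoising, trend filtering and overlapping group penalties have this form. Replace $P_i$ in Section 2 by the proximal map of $\varphi_i$. The vectors $y_i^k$ for $k\ge1$ and the multipliers $\bar y_i$ are then subgradients of $\varphi_i$, so their norms are at most $M$. Put

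$$D_i^k=\varphi_i^*(y_i^k)+\varphi_i(\bar x)-\langle y_i^k,\bar x\rangle,$$

allowing $D_i^0=+\infty$. For $k\ge1$ the subgradient inequality gives

$$0\le D_i^k\le\langle y_i^k-\bar y_i,u_i^k\rangle,\qquad D_i^k-D_i^{k-1}\le\langle w_i^k,u_i^k\rangle .$$

Together with $D_i^0\ge0$, these are the only properties of $D_i^k$ used in the proof of Theorem 4.3. The proof of Theorem 4.5 uses only monotonicity. Both theorems therefore hold for these problems, with $M$ equal to the Lipschitz constant and with no restriction on $d$.
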